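\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}

\title{Are Order Statistics Enough? Lipschitz Neural Networks and\\ Certified $\ell_p$ Robustness from a Submodular Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks built from 1-Lipschitz layers and sorting activations can approach the optimal certified radius in the $\ell_\infty$-norm and in the $\ell_2$-norm. We study how much of that radius survives in other norms when depth and width are unlimited. Our tool is an exact dual description of the radius by submodular functions. It first yields a \emph{square-root law}. In the $\ell_1$-norm, MaxMin networks approach a radius of at least $\sqrt\Delta/2$ on every Boolean dataset whose classes are at distance $\Delta$. On almost all labelings of suitable linear codes, no GroupSort network does better by more than a constant factor, although the optimal radius is $\Delta/2$. The worst-case loss in dimension $d$ is thus $\Theta(\sqrt d)$. A square-root law holds for every $p<\infty$ if weight matrices are certified through the absolute values of their entries. We then introduce an explicit activation with three inputs, the \emph{gated swap}, which removes the polynomial loss for all $2\le p<\infty$. With it, every finite two-class dataset in $\R^d$ can be certified within a factor $O(p^{3/2}(\log d)^{1/p})$ of its optimal $\ell_p$ radius.
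\end{abstract}

\section{Introduction}

If every layer of a network is 1-Lipschitz, a single forward pass certifies a ball on which its prediction is constant. Whether this ball can be as large as the data allow is well understood for two norms. For $\ell_\infty$, Zhang, Jiang, He and Wang \cite{zhang} used Boolean functions to show that element-wise activations lose a factor $d$. They identified \emph{order statistics} as the ingredient that lets GroupSort networks \cite{anil} avoid this loss. For $\ell_2$, Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} recently proved that nothing is lost, even with ReLU.

Zhang et al.\ close their paper by asking how expressive power changes with $p$. They point to a parallel with randomized smoothing, whose certified $\ell_p$ radius decays like $d^{1/p-1/2}$ for $p>2$ \cite{blum,kumar,yang}. This leads to two quantitative questions. How far do order statistics go in other norms? And must layer-wise certificates also lose a power of the dimension when $p>2$?

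The known constructions do not answer them. The Euclidean ones rely on rotations. The $\ell_\infty$ ones evaluate large max--min formulas, and rely on the fact that copying a neuron is free. In $\ell_p$, making $m$ copies has norm $m^{1/p}$, so a formula of exponential size leaves an exponentially small radius.

\textbf{The power of order statistics}. We treat neurons as a resource that layers can transform but cannot duplicate. This gives an exact dual formula for the best certified radius, in which the obstructions are submodular functions. From it we derive a sharp square-root law for sorting. The positive half comes from a Gaussian comparison inequality. The negative half comes from the rank function of a Reed--Muller code.

\textbf{A new activation}. The dual formula also shows which inequality sorting fails to enforce. For $p\ge2$ we design a 1-Lipschitz activation that enforces it, by exchanging two nearly equal neurons under the control of a third. This reduces the loss to a logarithm on arbitrary real data.

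The paper is organized around the following results, which Table~\ref{tab} collects.
\begin{itemize}
\item We characterize the functions that a layer-wise constrained architecture can approximate on a finite set (Section~\ref{sec:dual}).
\item We prove the square-root law. We also show that for $p\ge 2$, cancellations inside weight matrices bring MaxMin networks within a factor $2$ of optimal on all Boolean datasets (Section~\ref{sec:bool}).
\item We show that MaxMin networks approximate every 1-Lipschitz function scaled by $d^{-|1/p-1/2|}$, and that this order is optimal for $p=1$ (Section~\ref{sec:approx}).
\item We introduce the gated swap and prove its guarantee for all datasets (Section~\ref{sec:swap}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Worst-case ratio of the optimal radius to the best certifiable radius in dimension $d$. Here $|W|$ is the matrix of absolute values of the entries of $W$.}
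\label{tab}
\begin{tabular}{llllll}
\toprule
Norm & Weights & Activations & Data & Ratio & Theorem\\
\midrule
$p=1$ & $\|W\|_1\le1$ & sorting & arbitrary & $\Theta(\sqrt d)$ & \ref{thm:sqrt}, \ref{thm:approx}\\
$1\le p<\infty$ & $\||W|\|_p\le1$ & sorting & Boolean & $\Theta(d^{1/(2p)})$ & \ref{thm:sqrt}\\
$2\le p<\infty$ & $\|W\|_p\le1$ & sorting & Boolean & at most $2$ & \ref{thm:two}\\
$2\le p<\infty$ & $\||W|\|_p\le1$ & sorting, gated swap & arbitrary & $O(p^{3/2}(\log d)^{1/p})$ & \ref{thm:swap}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Expressive power of Lipschitz networks}. Anil et al.\ \cite{anil} proved that GroupSort networks are universal when the first layer is constrained from $\ell_p$ to $\ell_\infty$ and all later layers in $\ell_\infty$. We keep the same norm in every layer, as in \cite{neumayer,zhang,goujon,murari}. Each block is then itself nonexpansive in that norm. Kuang and Lin \cite{kuang} use such networks with $p\in\{1,\infty\}$ to parameterize contracting dynamics, and note the need for approximate universality. Our $\ell_1$ bound covers their activations. The closest positive results are \cite{goujon,murari}. They treat vector outputs for $p=2$, and Theorem~\ref{thm:approx} recovers their scalar case for MaxMin networks.

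\textbf{Submodular measures and amortized circuits}. Razborov \cite{razborov92} showed that submodular complexity measures of Boolean functions are $O(d)$, and Potechin \cite{potechin} gave a constructive analogue. Robere and Zuiddam \cite{robere}, following Strassen \cite{strassen}, proved that such measures are dual to amortized comparator circuits. Our duality theorem adapts their argument to real-valued neurons. The reuse of an auxiliary state across scaled copies of the input also appears in \cite{murari}. For symmetric measures, Lemma~\ref{lem:sets} sharpens Razborov's bound to $d/\sqrt\Delta$ for partial functions with separation $\Delta$.

\textbf{Other tools}. We use Slepian's interpolation \cite{slepian} and the Lov\'asz extension \cite{lovasz}. The convexity and contraction properties in Lemma~\ref{lem:adm} are known \cite{murota,brigati}, and we include short proofs. Our counterexample rests on the dimension count behind the Razborov--Smolensky method \cite{razborov87,smolensky}. The random parities in Theorem~\ref{thm:two} are those of Kushilevitz, Ostrovsky and Rabani \cite{kor}.

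\section{The Expressive Power of Sorting in the $\ell_p$-Norm}
\label{sec:theory}

\subsection{Preliminaries}

\textbf{Notations}. Throughout, $1\le p<\infty$, and Lipschitz constants refer to the $\ell_p$-norm unless stated otherwise. We write $\|W\|_p$ for the operator norm on $\ell_p$, and $\one_S$ for the indicator of a set $S$. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum, and $\clip_r(t)=(t\wedge r)\vee(-r)$.

\textbf{Lipschitz networks}. An \emph{affine layer} is a map $x\mapsto Wx+b$ with $\|W\|_p\le1$. It is \emph{regular} if moreover $\||W|\|_p\le1$. For $p=1$ every affine layer is regular. For $p\notin\{1,2,\infty\}$, computing $\|W\|_p$ is NP-hard \cite{hendrickx}, whereas $\||W|\|_p$ can be approximated efficiently \cite{bhaskara}. Any layer certified by the familiar bound $\|W\|_1^{1/p}\|W\|_\infty^{1-1/p}\le 1$ is regular.

A \emph{gate} is a 1-Lipschitz map $\R^k\to\R^m$. An \emph{activation layer} splits its input into groups and applies a gate to each group. An \emph{architecture} allows either all affine layers or only the regular ones, together with a family of gates. We require this family to contain the identity and $\operatorname{MaxMin}(s,t)=(s\vee t,s\wedge t)$, and to be closed under the rescalings $T\mapsto\lambda T(\cdot/\lambda)$, $\lambda>0$. A \emph{network} is any finite composition of allowed layers.

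\emph{MaxMin networks} use only the two required gates. (On bounded inputs the identity is itself a MaxMin gate against a remote constant.) \emph{GroupSort networks} may sort groups of any size and apply arbitrary 1-Lipschitz functions $\R\to\R$, chosen separately for each neuron. A network is called regular if its affine layers are.

\textbf{Certified radius}. A \emph{dataset} is a pair of disjoint, nonempty, finite sets $A,B\subset\R^d$. After a shift of its output bias, a scalar network $f$ certifies on this dataset the radius
\[
\tfrac12\Big(\min_{a\in A}f(a)-\max_{b\in B}f(b)\Big).
\]
This agrees with the two-logit margin certificate of \cite{zhang}, through the regular layers $(f_0,f_1)\mapsto2^{1/p-1}(f_1-f_0)$ and $f\mapsto2^{-1/p}(-f,f)$. We write $R$ for the supremum of the radius over an architecture.

Let $\Delta_p=\min_{a\in A,b\in B}\|a-b\|_p$. The \emph{optimal radius} is $\Delta_p/2$, and the distance function to $B$ attains it. A dataset is \emph{Boolean} if $A,B\subset\{0,1\}^d$. In that case $\Delta_p=\Delta^{1/p}$, where $\Delta$ is the Hamming distance between the classes.

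\subsection{A dual description of certified robustness}
\label{sec:dual}

Fix a finite set $X\subset\R^d$ with at least two points. Each neuron is a function on $X$, that is, an element of $\R^X$. The input neurons are the coordinate functions $x_1,\dots,x_d$.

\begin{definition}
An \emph{energy} for an architecture is a function $\Psi:\R^X\to[0,\infty)$ such that
\[
\sum_{j=1}^m\Psi\big(T_j(g_1,\dots,g_k)\big)\le\sum_{i=1}^k\Psi(g_i)
\]
for every allowed affine layer or gate $T:\R^k\to\R^m$ and all $g_1,\dots,g_k\in\R^X$.
\end{definition}

For example, $\Psi(g)=|g(u)-g(v)|^p$ is an energy for any $u,v\in X$, because all layers are 1-Lipschitz. For the MaxMin gate the condition reads $\Psi(g\vee h)+\Psi(g\wedge h)\le\Psi(g)+\Psi(h)$, which is submodularity. Every energy limits what a network can compute, and there are no other limits.

\begin{theorem}
\label{thm:dual}
For any architecture, a function $f\in\R^X$ is a limit of networks on $X$ if and only if $\Psi(f)\le\sum_{i=1}^d\Psi(x_i)$ for every energy $\Psi$. In particular, for a dataset with $X=A\cup B$,
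\begin{equation}
\label{eq:dual}
(2R)^p=\inf\Big\{\frac{\sum_i\Psi(x_i)}{\Psi(\one_A)}:\ \Psi\text{ is an energy},\ \Psi(\one_A)>0\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:dual}. The networks it produces split the input into many small copies. A few copies are spent on auxiliary neurons, which may be very expensive. These neurons then convert the remaining copies into copies of $f$, one batch at a time, and are restored after each batch. Their cost vanishes as the number of batches grows.

\subsection{Certified robustness on Boolean datasets}
\label{sec:bool}

Our first main result says that on Boolean data, sorting guarantees the square root of the class separation, and in general no more.

\begin{theorem}[Square-root law]
\label{thm:sqrt}
Let $1\le p<\infty$.
\begin{enumerate}
\item[(i)] On every Boolean dataset, regular MaxMin networks satisfy $R\ge\frac12\sqrt{\Delta_p}$.
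\item[(ii)] Let $X\subset\{0,1\}^d$ be a linear code of odd dimension $k$. Label each codeword by the majority of its $k$ message bits. Then regular GroupSort networks satisfy $R\le\frac12(d/\sqrt k)^{1/p}$. For uniformly random labels, $R\le\frac12(4d/\sqrt k)^{1/p}$ with probability at least $1-\exp(-2^{k-5})$.
\item[(iii)] For every $d\ge24$ there is a Boolean dataset with $\Delta\ge d/4$ on which regular GroupSort networks satisfy $R\le\frac12(12d)^{1/(2p)}\le\frac12\,7^{1/p}\sqrt{\Delta_p}$.
\end{enumerate}
For $p=1$, the word ``regular'' can be omitted throughout.
\end{theorem}

\textbf{Implications}. A non-constant Boolean function on the whole cube has $\Delta=1$. By (i), MaxMin networks approach its optimal radius $1/2$ in every $\ell_p$-norm, even if all its formulas have exponential size. Total Boolean functions, which expose element-wise activations in \cite{zhang}, therefore cannot expose sorting. The weakness appears on well-separated classes. On the dataset in (iii), the optimal $\ell_1$ radius is at least $d/8$, but no GroupSort network certifies more than $\sqrt{3d}$.

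We sketch the proof, which is given in Appendix~\ref{app:sqrt}. On indicator functions an energy is a symmetric submodular set function $\phi$. After smoothing, the Hessian of its Lov\'asz extension is a graph Laplacian. Gaussian interpolation then shows that $\sqrt\Delta\,\phi(A)\le\sum_i\phi(\{x_i=1\})$, which gives (i). For (ii), let $r(S)$ be the dimension of the space of polynomials over $\F_2$ of degree less than $k/2$ in the message bits, restricted to $S$. Take $\phi(S)=r(S)+r(X\setminus S)-r(X)$. Under this measure, majority costs at least $\sqrt k$ times as much as any linear function.

For $p\ge2$, general affine layers are much stronger than regular ones. They can form Gaussian combinations of many neurons at a constant cost.

\begin{theorem}
\label{thm:two}
Let $2\le p<\infty$. On every Boolean dataset, some MaxMin network certifies a radius of at least $\Delta_p/4$, which is half the optimal radius.
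\end{theorem}

See Appendix~\ref{app:two} for the proof.

\subsection{Lipschitz function approximation}
\label{sec:approx}

The same tools apply to continuous domains and determine the loss in $\ell_1$ up to a constant.

\begin{theorem}
\label{thm:approx}
Let $K\subset\R^d$ be compact.
\begin{enumerate}
\item[(i)] If $f:K\to\R$ is 1-Lipschitz, then $d^{-|1/p-1/2|}f$ is a uniform limit of MaxMin networks. For $p\le2$, so is every function that is 1-Lipschitz in the Euclidean norm.
\item[(ii)] Let $p=1$, $d\ge24$ and $K=[0,1]^d$. There is a 1-Lipschitz $f$ such that for every $c>0$ and every GroupSort network $h$,
\[
\sup_{K}|h-cf|\ge cd/8-\sqrt{3d}.
\]
In particular, $cf$ is not a limit of GroupSort networks if $c\ge14/\sqrt d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. A constant already approximates $f$ on the cube within $d/2$. For $c=1$ and large $d$, the error of every GroupSort network is of the same order.

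\begin{remark}
\label{rem:curves}
For $p=1$, the negative results remain true if every 1-Lipschitz map $\R\to\R^m$ is allowed as a gate. This includes the polyactivations of \cite{kuang}.
\end{remark}

\section{Beyond Order Statistics: The Gated Swap}
\label{sec:swap}

Formula \eqref{eq:dual} suggests how to improve an architecture: add a gate that rules out the bad energies. The Hessian of a smoothed energy defines a weighted graph on the data. If this graph had little weight on long edges, then separating two distant classes would cost little energy. The weight between two disjoint sets $U$ and $L$ can be read off by comparing small perturbations in the directions $\one_U+\one_L$ and $\one_U-\one_L$. We therefore want a gate that reverses the sign of a perturbation of size $\epsilon$ at a cost of order $\epsilon^2$.

\begin{definition}[Gated swap]
Let $2\le p<\infty$, $0<\epsilon\le1$ and $\kappa=4p^{3/2}$. Given an input $(y_1,y_2,z)$, set
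\[
\mu=\clip_1\frac{y_1+y_2}2,\qquad \nu=\clip_\epsilon\frac{y_1-y_2}2,\qquad t=\clip_1\frac{z}{\kappa\epsilon^{2/p}},\qquad w=(1-|t|)^p .
\]
The \emph{gated swap} outputs $(\mu'+\nu',\,\mu'-\nu')$, where
\[
\mu'=\big(1-\tfrac15w\nu^2\big)\mu,\qquad \nu'=\operatorname{sgn}(t)\,(1-w)\,\nu .
\]
A \emph{swap network} uses regular affine layers, the identity and MaxMin gates, and rescaled gated swaps.
\end{definition}

When $\mu$ and $\nu$ are not clipped, the gate returns $(y_1,y_2)$ at $t=1$ and $(y_2,y_1)$ at $t=-1$. In between it shrinks the mean slightly, but only where $y_1\ne y_2$. This shrinkage pays for the dependence on the control.

\begin{proposition}
\label{prop:lip}
The gated swap is 1-Lipschitz.
\end{proposition}

Our second main result holds for arbitrary real inputs and any number of samples.

\begin{theorem}
\label{thm:swap}
Let $2\le p<\infty$. On every dataset in $\R^d$, some swap network certifies a radius of at least
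\[
\frac{1}{16\,p^{3/2}\,(\log_2 8d)^{1/p}}\cdot\frac{\Delta_p}{2}.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:swap}.

\textbf{Discussion with prior works}. Converting an optimal Euclidean certificate \cite{goujon,murari} to $\ell_p$ can lose a factor $d^{1/2-1/p}$, the same factor that limits randomized smoothing. Theorem~\ref{thm:swap} shows that layer-wise $\ell_p$ certificates need not lose any power of $d$. The parallel noticed in \cite{zhang} therefore disappears once activations may have three inputs. This holds although every weight matrix has an efficiently checkable norm bound. With the same matrices, sorting groups of any size loses a factor of order $d^{1/(2p)}$ by Theorem~\ref{thm:sqrt}.

\section{Conclusion}

The certified radius of a layer-wise constrained architecture is determined by the submodular energies that its layers cannot increase. This description shows that order statistics are optimal on all total Boolean functions in every norm, yet lose a factor $\Theta(\sqrt d)$ in $\ell_1$ on well-separated data. It also leads to an activation that is optimal up to a logarithm on all two-class datasets, for each fixed $p\ge2$.

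\section*{Limitations and Open Problems}

\textbf{Network size}. The positive results are existence theorems. We give no bounds on depth or width and make no claim about training.

\textbf{The range $1\le p<2$}. For $1<p<2$ and general affine layers, we prove only the upper bound $d^{1/p-1/2}$ on the loss. We also do not know whether some gate with a bounded number of inputs avoids polynomial loss for $p<2$.

\textbf{The range $p>2$}. We do not know whether the logarithm in Theorem~\ref{thm:swap} is needed, or whether Theorem~\ref{thm:two} extends to real inputs with some dimension-free constant. Vector-valued targets are not treated here.

\appendix

\section{Submodular Functions}

This appendix collects the properties of energies that the later proofs use.

\subsection{Admissible functions}

Call $\Psi:\R^X\to[0,\infty)$ \emph{$p$-admissible} if it is continuous and, for all $g,h\in\R^X$ and $c\in\R$,
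\[
\Psi(g+c)=\Psi(g),\qquad\Psi(cg)=|c|^p\Psi(g),\qquad\Psi(g\vee h)+\Psi(g\wedge h)\le\Psi(g)+\Psi(h).
\]

\begin{lemma}
\label{lem:energy}
Every energy is $p$-admissible.
\end{lemma}
\begin{proof}
The layers $g\mapsto(g,0)$ and $g\mapsto\pm g+c$ give $\Psi(0)=0$ and $\Psi(\pm g+c)=\Psi(g)$. MaxMin gives submodularity.

Let $\alpha,\beta>0$ with $\alpha^p+\beta^p=1$. The layers $g\mapsto(\alpha g,\beta g)$ and $(g,h)\mapsto\alpha^{p-1}g+\beta^{p-1}h$ are regular, and the second undoes the first. Hence $\Psi(g)=\Psi(\alpha g)+\Psi(\beta g)$. The function $s\mapsto\Psi(s^{1/p}g)$ on $[0,\infty)$ is therefore additive and nonnegative, so it is linear. This proves homogeneity. Applying the second layer to $(\alpha g,\beta h)$ gives $\Psi(\alpha^pg+\beta^ph)\le\alpha^p\Psi(g)+\beta^p\Psi(h)$. Thus $\Psi$ is convex, and hence continuous.
\end{proof}

Let $\Psi_\eta$ be the convolution of $\Psi$ with a smooth even probability density supported in $[-\eta,\eta]^X$. For admissible $\Psi$, the function $\Psi_\eta$ and its derivatives grow at most polynomially, and $\Psi_\eta\to\Psi$ pointwise as $\eta\to0$. For a pair $e=\{u,v\}\subset X$ with a fixed orientation, write $\nabla_eg=g(u)-g(v)$.

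\begin{lemma}
\label{lem:adm}
Let $\Psi$ be $p$-admissible.
\begin{enumerate}
\item[(a)] At each $\mu\in\R^X$, the Hessian of $\Psi_\eta$ is the bilinear form $(g,h)\mapsto\sum_ec_e(\mu)\nabla_eg\,\nabla_eh$, with weights $c_e(\mu)\ge0$.
\item[(b)] $\Psi^{1/p}$ is a seminorm.
\item[(c)] $\Psi$ is an energy for regular GroupSort networks.
\item[(d)] Let $\xi_0,\dots,\xi_m$ be independent standard Gaussians. If $(\nabla_ef)^2\le\sum_{i=1}^m(\nabla_eg_i)^2$ for all pairs $e$, then $\E|\xi_0|^p\,\Psi(f)\le\E\,\Psi(\sum_{i=1}^m\xi_ig_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Convolution preserves submodularity, so the off-diagonal Hessian entries $-c_e$ are nonpositive. It preserves invariance under adding constants, so each row of the Hessian sums to zero.

(b) By (a), $\Psi_\eta$ is convex, and so is $\Psi$. Hence $\Psi^{1/p}$ is the gauge of the symmetric convex set $\{\Psi\le1\}$.

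(c) Let $s_i=\Psi(g_i)^{1/p}$. By (b), the outputs of a regular layer have total energy at most $\||W|s\|_p^p\le\|s\|_p^p$. Sorting a group is a composition of MaxMin gates. It remains to treat a 1-Lipschitz $\sigma:\R\to\R$. Both $h_\pm=(g\pm\sigma(g))/2$ are nondecreasing functions of $g$, so $\nabla_eh_+\nabla_eh_-\ge0$. By evenness and (a),
\[
2\Psi_\eta(g)-2\Psi_\eta(\sigma(g))=\int_{-1}^1\!\int_{-1}^1\partial_s\partial_t\Psi_\eta(sh_++th_-)\,ds\,dt\ge0 .
\]
Now let $\eta\to0$.

(d) Put $Z_t=\sqrt{1-t}\,\xi_0f+\sqrt t\sum_{i=1}^m\xi_ig_i$. For $0<t<1$, Gaussian integration by parts and (a) give
\[
\frac d{dt}\E\Psi_\eta(Z_t)=\frac12\sum_e\E c_e(Z_t)\Big(\sum_i(\nabla_eg_i)^2-(\nabla_ef)^2\Big)\ge0 .
\]
Thus $\E\Psi_\eta(Z_0)\le\E\Psi_\eta(Z_1)$. Let $\eta\to0$ and use dominated convergence.
\end{proof}

\subsection{Symmetric submodular set functions}

We call $\phi:2^X\to[0,\infty)$ \emph{symmetric submodular} if $\phi(\emptyset)=0$, $\phi(S)=\phi(X\setminus S)$ and $\phi(S\cup T)+\phi(S\cap T)\le\phi(S)+\phi(T)$. If $\Psi$ is admissible, then $S\mapsto\Psi(\one_S)$ is such a function. Conversely, every such function arises in this way.

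\begin{lemma}
\label{lem:ext}
For every symmetric submodular $\phi$ and every $1\le p<\infty$, there is a $p$-admissible $\Psi$ with $\Psi(\one_S)=\phi(S)$ for all $S$.
\end{lemma}
\begin{proof}
For $p=1$, take the Lov\'asz extension $\Psi(g)=\int_\R\phi(\{g\ge t\})\,dt$. For $p>1$, take
\[
\Psi(g)=p(p-1)\iint_{s<t}\lambda_{s,t}(g)\,(t-s)^{p-2}\,ds\,dt,\qquad
\lambda_{s,t}(g)=\min_{\{g\ge t\}\subseteq S\subseteq\{g>s\}}\phi(S).
\]
We check the case $p>1$; the same steps apply to $p=1$. The integrand vanishes unless $\min g\le s<t\le\max g$. So the integral is finite, and it is continuous in $g$ by dominated convergence. Taking complements gives $\lambda_{s,t}(-g)=\lambda_{-t,-s}(g)$. Changes of variables now give evenness, homogeneity and invariance under constants.

If $S$ and $T$ are feasible in the minima for $g$ and $h$, then $S\cup T$ and $S\cap T$ are feasible for $g\vee h$ and $g\wedge h$. Hence each $\lambda_{s,t}$ is submodular, and so is $\Psi$. Finally, $\lambda_{s,t}(\one_S)=\phi(S)$ for $0<s<t<1$, and $p(p-1)(t-s)^{p-2}$ has integral $1$ over this triangle.
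\end{proof}

\begin{lemma}
\label{lem:sets}
Let $\phi$ be symmetric submodular and $A,S_1,\dots,S_m\subseteq X$. Suppose that each pair $a\in A$, $b\in X\setminus A$ is separated by at least $\Delta$ of the sets $S_i$. Then
\[
\sqrt\Delta\,\phi(A)\le\sum_{i=1}^m\phi(S_i).
\]
In particular, $\phi$ is subadditive under symmetric differences.
\end{lemma}
\begin{proof}
Let $\Psi$ be the extension of $\phi$ with exponent $1$. Parts (d) and (b) of Lemma~\ref{lem:adm} give
\[
\E|\xi_0|\,\Psi(\sqrt\Delta\,\one_A)\le\E\,\Psi\Big(\sum_i\xi_i\one_{S_i}\Big)\le\E|\xi_0|\sum_i\phi(S_i).
\]
For the last claim, take $A=S_1\triangle\cdots\triangle S_m$ and $\Delta=1$.
\end{proof}

\section{Proof of Theorems in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:dual}}
\label{app:dual}

The total energy of the neurons does not increase from one layer to the next, and energies are continuous. This proves necessity. Assume now that $\Psi(f)\le\sum_i\Psi(x_i)$ for every energy.

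For finite lists $G,G'$ of elements of $\R^X$, write $G\to G'$ if some network maps $G$ to $G'$. Entries can be permuted or discarded. The relation is transitive, and it is preserved by concatenating lists and by scaling both sides by a positive number. Let $\mathbf x=(x_1,\dots,x_d)$, and let $G^{m}$ denote $m$ copies of $G$. Regular layers split and merge neurons:
\begin{equation}
\label{eq:split}
(g)\to(m^{-1/p}g)^m\to(g).
\end{equation}

\emph{Step 1: for each $g$ there is an $M$ with $\mathbf x^M\to(g)$.} Choose $c>0$ so that $cg$ is 1-Lipschitz on $X$ in the $\ell_\infty$-norm. Then, on $X$,
\[
cg=\min_{v\in X}\Big(cg(v)+\max_i\big((x_i-v_i)\vee(v_i-x_i)\big)\Big).
\]
A network evaluates this formula from finitely many copies of $\mathbf x$. Merging enough copies of $cg$ by \eqref{eq:split} and scaling down yields $g$.

\emph{Step 2: separation.} Let $\mathcal V$ be the real vector space with one basis vector $[g]$ for each $g\in\R^X$. For a list $G$, let $[G]$ be the sum of the basis vectors of its entries. Let $\mathcal C$ be the convex cone generated by all $[G]-[G']$ with $G\to G'$. It contains each $[g]$, since $(g,g)\to(g)$. Define
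\[
\pi(y)=\inf\{\lambda\in\R:\lambda[\mathbf x]-y\in\mathcal C\},\qquad y\in\mathcal V.
\]
Step 1 gives $\pi<\infty$. For distinct $u,v\in X$, the linear functional $[g]\mapsto|g(u)-g(v)|^p$ is nonnegative on $\mathcal C$ and positive on $[\mathbf x]$. This gives $\pi>-\infty$. Since $\mathcal C$ is a convex cone, $\pi$ is sublinear.

By the Hahn--Banach theorem there is a linear functional $\Lambda\le\pi$ with $\Lambda[f]=\pi([f])$. For $y\in\mathcal C$ we have $\pi(-y)\le0$, so $\Lambda y\ge0$. Thus $g\mapsto\Lambda[g]$ is an energy, and our assumption gives
\[
\pi([f])=\Lambda[f]\le\Lambda[\mathbf x]\le\pi([\mathbf x])\le1 .
\]

\emph{Step 3: the network.} Fix a rational $\lambda>1$. Then $\lambda[\mathbf x]-[f]$ is a finite nonnegative combination of generators of $\mathcal C$. The coefficients solve a finite linear system with rational data, so they can be chosen rational. Clear denominators and concatenate the lists. We obtain positive integers $n$ and $n'=\lambda n$, and lists $H\to H'$, with
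\[
n'[\mathbf x]+[H']=n[f]+[H].
\]
The lists $(\mathbf x^{n'},H')$ and $((f)^n,H)$ therefore agree up to order. Hence $(\mathbf x^{n'},H)\to((f)^n,H)$.

By Step 1, $\mathbf x^M\to H$ for some $M$. Using the same list $H$ in $m$ successive rounds gives $\mathbf x^{mn'+M}\to(f)^{mn}$. Rescaling and \eqref{eq:split} now give a network that maps $\mathbf x$ to
\[
\Big(\frac{mn}{mn'+M}\Big)^{1/p}f .
\]
Let $m\to\infty$ and then $\lambda\to1$. This proves sufficiency.

Finally, a network with radius $\gamma/2>0$ becomes $\gamma\one_A$ on $X$ after shifting and clipping its output. Clipping consists of two MaxMin gates against constants. So $2R$ is the supremum of all $\gamma\ge0$ for which $\gamma\one_A$ is a limit of networks. By homogeneity, this is \eqref{eq:dual}. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt} and Remark~\ref{rem:curves}}
\label{app:sqrt}

Let $S_i=\{u\in X:u_i=1\}$, so that $x_i=\one_{S_i}$.

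(i) For any energy $\Psi$, apply Lemma~\ref{lem:sets} to $\phi(S)=\Psi(\one_S)$. It gives $\sqrt\Delta\,\Psi(\one_A)\le\sum_i\Psi(x_i)$. By \eqref{eq:dual}, $2R\ge\Delta^{1/(2p)}=\sqrt{\Delta_p}$.

(ii) Write $k=2m+1$, and identify $X$ with $\F_2^k$ through the encoding. Each $x_i$ is then a linear function. Let $\mathcal P$ be the space of functions $\F_2^k\to\F_2$ of degree at most $m$. It has dimension $2^{k-1}$ and is invariant under invertible affine substitutions. Define
\[
r(S)=\dim\{P|_S:P\in\mathcal P\},\qquad\phi(S)=r(S)+r(X\setminus S)-2^{k-1}.
\]
The number $r(S)$ is the rank of the evaluation functionals at the points of $S$. So $r$ is submodular, and $\phi$ is symmetric submodular.

Let $M=\{z:|z|\ge m+1\}$ be the majority set, where $|z|$ is the Hamming weight. Evaluate the multilinear monomials of degree at most $m$ at the points of $X\setminus M$. If both are ordered by the size of their support, the resulting square matrix is triangular with unit diagonal. Hence $r(X\setminus M)=2^{k-1}$. The set $M$ is the translate of $X\setminus M$ by the all-ones vector, so $r(M)=2^{k-1}$ as well. Therefore $\phi(M)=2^{k-1}$.

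If $x_i$ vanishes identically, then $\phi(S_i)=0$. Otherwise $S_i$ and its complement are affine subspaces of dimension $2m$. Each has rank $\sum_{j\le m}\binom{2m}j=2^{2m-1}+\frac12\binom{2m}m$. In both cases
\[
\phi(S_i)\le\binom{2m}m\le\frac{4^m}{\sqrt{2m+1}}=\frac{2^{k-1}}{\sqrt k}.
\]
By Lemmas~\ref{lem:ext} and~\ref{lem:adm}(c), $\phi$ extends to an energy for regular GroupSort networks. So \eqref{eq:dual} gives, whenever $\phi(A)>0$,
\[
(2R)^p\le\frac{2^{k-1}}{\phi(A)}\cdot\frac d{\sqrt k}.
\]
Taking $A=M$ proves the first claim.

If $A$ is uniformly random, so is $A\triangle M$. Lemma~\ref{lem:sets} gives $\phi(M)\le\phi(A)+\phi(A\triangle M)$, and hence $\E\phi(A)\ge2^{k-2}$. Changing one of the $2^k$ labels changes $\phi(A)$ by at most $1$. By the bounded differences inequality,
\[
\Pr[\phi(A)<2^{k-3}]\le\exp\big(-2\cdot2^{2k-6}/2^k\big)=\exp(-2^{k-5}).
\]
Outside this event both classes are nonempty and the second claim holds.

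(iii) Let $k$ be the largest odd integer not exceeding $d/6$, so that $k\ge d/12$. Take a uniformly random linear map $\F_2^k\to\F_2^d$. By Hoeffding's inequality, the image of a fixed nonzero message has weight below $d/4$ with probability at most $e^{-d/8}$. Since $2^ke^{-d/8}<1$, some code of dimension $k$ has minimum distance at least $d/4$. With majority labels, (ii) gives $(2R)^p\le\sqrt{12d}\le7\sqrt\Delta$.

For Remark~\ref{rem:curves}, let $p=1$, let $\Psi$ be the Lov\'asz extension of $\phi$, and let $\sigma:\R\to\R^n$ be 1-Lipschitz. Suppose $g$ takes the values $t_0<t_1<\cdots$. Up to a constant, $\sigma_j(g)=\sum_{l\ge1}(\sigma_j(t_l)-\sigma_j(t_{l-1}))\one_{\{g\ge t_l\}}$. Since $\Psi$ is a seminorm,
\[
\sum_j\Psi(\sigma_j(g))\le\sum_{l\ge1}(t_l-t_{l-1})\,\phi(\{g\ge t_l\})=\Psi(g).
\]
So $\Psi$ remains an energy when these gates are added. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
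\label{app:two}

The following lemma is the only place where we use layers that are not regular.

\begin{lemma}
\label{lem:euclid}
Let $1\le p<\infty$, and let $\Psi$ be an energy for MaxMin networks with all affine layers. If $(\nabla_ef)^2\le\sum_{i=1}^m(\nabla_eg_i)^2$ for all pairs $e$, then
\[
\Psi(f)\le\max(1,m^{p/2-1})\sum_{i=1}^m\Psi(g_i).
\]
\end{lemma}
\begin{proof}
Let $\xi=(\xi_1,\dots,\xi_m)$ be standard Gaussian, and put $C=\E|\xi_1|^p\max(1,m^{p/2-1})$. Let $\tilde\xi$ be the conditional expectation of $\xi$ on a finite partition, with values $w_j$ and probabilities $q_j$. The matrix $W$ with rows $q_j^{1/p}w_j^{\mathrm T}$ satisfies
\[
\|Wz\|_p^p=\E|\langle\tilde\xi,z\rangle|^p\le\E|\xi_1|^p\,\|z\|_2^p\le C\|z\|_p^p .
\]
So $C^{-1/p}W$ is an allowed layer, and $\E\Psi(\sum_i\tilde\xi_ig_i)\le C\sum_i\Psi(g_i)$. Refine the partition so that $\tilde\xi\to\xi$ almost surely. By Fatou's lemma the same bound holds for $\xi$. Now apply Lemma~\ref{lem:adm}(d).
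\end{proof}

Let $p\ge2$ and let $\Psi$ be such an energy. Choose $I\subseteq\{1,\dots,d\}$ by including each index independently with probability $1/(2\Delta)$. Let $g_I=\bigoplus_{i\in I}x_i$ be the parity, with values in $\{0,1\}$. By subadditivity in Lemma~\ref{lem:sets},
\[
\E\Psi(g_I)\le\frac1{2\Delta}\sum_i\Psi(x_i).
\]
Two points at Hamming distance $h\ge\Delta$ are separated by $g_I$ with probability $\frac12(1-(1-1/\Delta)^h)>\frac14$.

All probabilities are rational, so we can list the outcomes with repetition as $m$ equally likely functions $g_1,\dots,g_m$. Lemma~\ref{lem:euclid} applies to $f=\sqrt{m/4}\,\one_A$ and gives
\[
(m/4)^{p/2}\,\Psi(\one_A)\le m^{p/2}\cdot\frac1{2\Delta}\sum_i\Psi(x_i).
\]
By \eqref{eq:dual}, $R\ge(2\Delta)^{1/p}/4>\Delta_p/4$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}

(i) The targets and the networks are all 1-Lipschitz. So it suffices to approximate on an arbitrarily fine finite net $X\subset K$. Suppose $f$ is 1-Lipschitz in the Euclidean norm. By Lemma~\ref{lem:euclid} with $g_i=x_i$ and Theorem~\ref{thm:dual}, the function $\min(1,d^{1/p-1/2})f$ is a limit of MaxMin networks on $X$. If $f$ is 1-Lipschitz in $\ell_p$, apply this to $\min(1,d^{1/2-1/p})f$, which is 1-Lipschitz in the Euclidean norm.

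(ii) Take the dataset of Theorem~\ref{thm:sqrt}(iii), and let $f$ be the $\ell_1$-distance to $B$. Then $f=0$ on $B$ and $f\ge d/4$ on $A$. A network within $\delta$ of $cf$ certifies a radius of at least $cd/8-\delta$. That radius is at most $\sqrt{3d}$. \qed

\section{Proof of Results in Section~\ref{sec:swap}}
\label{app:swap}

\subsection{Proof of Proposition~\ref{prop:lip}}

Define the norm $N(\alpha,\beta)=\big(\frac12|\alpha+\beta|^p+\frac12|\alpha-\beta|^p\big)^{1/p}$. It is convex and even in each variable, hence nondecreasing in $|\alpha|$ and $|\beta|$. For $p\ge2$,
\begin{equation}
\label{eq:bonami}
\alpha^2+\beta^2\le N(\alpha,\beta)^2\le\alpha^2+(p-1)\beta^2 .
\end{equation}
The first inequality is Jensen's, and the second is Bonami's two-point inequality \cite{bonami}.

Before clipping, an increment $(\alpha,\beta,\tau)$ of $(\mu,\nu,t)$ corresponds to an input increment whose norm, raised to the power $p$, is $2N(\alpha,\beta)^p+\epsilon^2\kappa^p|\tau|^p$. Clipping does not increase this quantity. It therefore suffices to work on the box $|\mu|\le1$, $|\nu|\le\epsilon$, $|t|\le1$. The gate is continuous there and smooth for $0<|t|<1$. At such points we show that the derivative $(\alpha',\beta')$ of $(\mu',\nu')$ in the direction $(\alpha,\beta,\tau)$ satisfies
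\begin{equation}
\label{eq:goal}
2N(\alpha',\beta')^p\le2N(\alpha,\beta)^p+\epsilon^2\kappa^p|\tau|^p .
\end{equation}

Put $\delta=|\nu|\le\epsilon\le1$ and $\zeta=p|\tau|w^{-1/p}$. The derivative of $w$ in our direction has absolute value $w\zeta$. Differentiating $\mu'$ and $\nu'$ and using $|\mu|\le1$, we get
\[
|\alpha'|\le(1-w)|\alpha|+w\bar\alpha,\qquad|\beta'|\le(1-w)|\beta|+w\bar\beta,
\]
where
\[
\bar\alpha=\big(1-\tfrac15\delta^2\big)|\alpha|+\tfrac25\delta|\beta|+\tfrac15\delta^2\zeta,\qquad\bar\beta=\delta\zeta .
\]
Write $\rho=N(\alpha,\beta)$. By monotonicity and convexity,
\begin{equation}
\label{eq:mix}
N(\alpha',\beta')^p\le(1-w)\rho^p+wN(\bar\alpha,\bar\beta)^p .
\end{equation}

Note that $(1-\frac15\delta^2)^2+\frac4{25}\delta^2\le1-\frac15\delta^2$. Cauchy--Schwarz and \eqref{eq:bonami} thus give $\bar\alpha\le(1-\frac15\delta^2)^{1/2}\rho+\frac15\delta^2\zeta$. Squaring, and using $\frac25\rho\zeta\le\frac1{10}\rho^2+\frac25\zeta^2$, we obtain
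\[
\bar\alpha^2\le\big(1-\tfrac1{10}\delta^2\big)\rho^2+\delta^2\zeta^2 .
\]
With $\theta=\delta^2/10$, the upper bound in \eqref{eq:bonami} gives $N(\bar\alpha,\bar\beta)^2\le(1-\theta)\rho^2+\theta\cdot10p\zeta^2$. Since $s\mapsto s^{p/2}$ is convex,
\[
N(\bar\alpha,\bar\beta)^p\le\rho^p+\theta(10p)^{p/2}\zeta^p .
\]
Substitute this into \eqref{eq:mix} and use $w\zeta^p=p^p|\tau|^p$. The result is
\[
N(\alpha',\beta')^p\le\rho^p+\tfrac1{10}\epsilon^2(10p^3)^{p/2}|\tau|^p .
\]
As $10p^3\le\kappa^2$, this implies \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:swap}}

Let $\Psi$ be an energy for swap networks on $X=A\cup B$. Fix $0<\eta\le\frac12$ and a point $\mu_0\in\R^X$ with $\|\mu_0\|_\infty\le\frac12$. Let $c_{uv}\ge0$ be the weights of the Hessian of $\Psi_\eta$ at $\mu_0$, as in Lemma~\ref{lem:adm}(a).

\emph{Step 1: one gate bounds the weight across one gap.} Let $t:X\to[-1,1]$. Put $U=\{t=1\}$, $L=\{t=-1\}$ and $h_\pm=\one_U\pm\one_L$. For $\|\mu\|_\infty\le1$, feed the gated swap the three neurons
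\[
\mu+\epsilon h_+,\qquad\mu-\epsilon h_+,\qquad\kappa\epsilon^{2/p}t .
\]
We have $w=0$ on $U\cup L$, and $\nu=0$ elsewhere. So the outputs are $\mu\pm\epsilon h_-$, and
\[
\Psi(\mu+\epsilon h_-)+\Psi(\mu-\epsilon h_-)\le\Psi(\mu+\epsilon h_+)+\Psi(\mu-\epsilon h_+)+\epsilon^2\kappa^p\Psi(t).
\]
Average over $\mu$ around $\mu_0$ with the smoothing density. Subtract $2\Psi_\eta(\mu_0)$ from both sides, divide by $\epsilon^2$, and let $\epsilon\to0$. The difference $(\nabla_eh_-)^2-(\nabla_eh_+)^2$ equals $4$ if $e$ joins $U$ to $L$, and $0$ otherwise. Therefore
\begin{equation}
\label{eq:gap}
4\sum_{u\in U,\,v\in L}c_{uv}\le\kappa^p\Psi(t).
\end{equation}

\emph{Step 2: long edges have little weight.} Let $g\in\R^X$ and $\ell>0$. Cut $\R$ into consecutive intervals of length $\ell/2$, with midpoints $\theta_j$, and put $g_j=\clip_{\ell/4}(g-\theta_j)$. Constants have zero energy, so $\Psi(g\vee s)+\Psi(g\wedge s)\le\Psi(g)$ for $s\in\R$. Applying this at successive endpoints gives $\sum_j\Psi(g_j)\le\Psi(g)$.

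If $|g(a)-g(b)|\ge\ell$, then one of the intervals lies between $g(a)$ and $g(b)$. Summing \eqref{eq:gap} over the functions $t=4g_j/\ell$ therefore yields
\begin{equation}
\label{eq:tail}
4\sum_{a\in A,\,b\in B}c_{ab}\,\ell^p\,\mathbb I\big(|g(a)-g(b)|\ge\ell\big)\le(4\kappa)^p\,\Psi(g).
\end{equation}

\emph{Step 3: every edge between the classes is long.} Let $J=\lceil\log_22d\rceil$, and define $\ell_j>0$ by $\ell_j^p=2^{-j}\Delta_p^p$ for $0\le j\le J$. We claim that for $a\in A$ and $b\in B$,
\begin{equation}
\label{eq:scales}
4\sum_{j=0}^J\sum_{i=1}^d\ell_j^p\,\mathbb I\big(|a_i-b_i|\ge\ell_j\big)\ge\Delta_p^p .
\end{equation}
This is clear if some $|a_i-b_i|\ge\ell_0$, so assume otherwise. Coordinates with $|a_i-b_i|<\ell_J$ contribute at most $\Delta_p^p/2$ to $\|a-b\|_p^p$. The remaining coordinates thus contribute at least $\Delta_p^p/2$. Each of them satisfies $\ell_j^p\le|a_i-b_i|^p<2\ell_j^p$ for some $j\le J$, which proves \eqref{eq:scales}.

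Sum \eqref{eq:tail} over $g=x_1,\dots,x_d$ and $\ell=\ell_0,\dots,\ell_J$. With \eqref{eq:scales} and $J+1\le\log_28d$, we obtain
\begin{equation}
\label{eq:cut}
\Delta_p^p\sum_{a\in A,\,b\in B}c_{ab}\le(4\kappa)^p\log_2(8d)\sum_{i=1}^d\Psi(x_i).
\end{equation}

\emph{Step 4: choice of the base point.} Let $f=\one_A-\frac12$ and $\varphi(s)=\Psi_\eta(sf)$. By the mean value theorem for second differences, some $s\in[-1,1]$ satisfies $\varphi''(s)=\varphi(1)+\varphi(-1)-2\varphi(0)$. Take $\mu_0=sf$. By Lemma~\ref{lem:adm}(a),
\[
\sum_{a\in A,\,b\in B}c_{ab}=\varphi''(s)=\Psi_\eta(f)+\Psi_\eta(-f)-2\Psi_\eta(0).
\]
The right side tends to $2\Psi(\one_A)$ as $\eta\to0$. So \eqref{eq:cut} shows that every energy satisfies
\[
2\Delta_p^p\,\Psi(\one_A)\le(16p^{3/2})^p\log_2(8d)\sum_{i=1}^d\Psi(x_i).
\]
By \eqref{eq:dual}, $R$ is at least $2^{1/p}$ times the radius in the statement. Hence some swap network certifies at least that radius. \qed

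\end{document}
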